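# WEIGHTED CENTRAL PATHS FOR ALL WEIGHTS: GLOBAL ANALYTIC TARGET MAPS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear programming, the product of the primal and dual variables maps the primal-dual interior diffeomorphically onto the set of all positive weights. We construct such a *target map* for semidefinite programming. The equation $XSW^{-1}+W^{-1}SX=2I$ defines a rational function $W$ of $(X,S)$ that equals $XS$ for commuting matrices. For every strictly feasible primal-dual pair of problems, it is a diffeomorphism from the interior onto the whole positive definite cone. If an optimal pair with zero duality gap exists, the associated feasible and infeasible weighted paths, and also the Alizadeh–Haeberly–Overton paths, are analytic jointly in the weight and in $\mu^{1/q}$ at $\mu=0$. The integer $q$ is independent of the weight, is minimal for each path, and equals one exactly under strict complementarity. A second analytic target map is generated by self-concordant barriers, by a construction that works on every pointed hyperbolicity cone. For matrices of order at least two, we also show that no continuously differentiable target map is scale invariant, and that none generated by barriers has jointly analytic paths at the boundary on all strictly complementary problems.

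*Key words and phrases.* Semidefinite programming; weighted central path; target map; analyticity; hyperbolic programming.

## 1. Introduction

Let $C,A^1,\dots,A^m$ belong to the space $S^n$ of real symmetric matrices of order $n$, and let $b\in R^m$. We study the semidefinite program (SDP)

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A^i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{1}$$

and its dual

$$\text{maximize } b^Ty\quad\text{subject to}\quad \sum_{i=1}^m y_iA^i+S=C,\quad S\succeq0. \tag{2}$$

Let $\mathcal F^0$ be the set of feasible pairs $(X,S)$ with both matrices in the positive definite cone $S^n_{++}$.

In linear programming, $(x,s)\mapsto(x_is_i)_i$ is a diffeomorphism from the primal-dual interior onto the positive orthant [13]. Each weight therefore has exactly one weighted center, and each interior point lies on exactly one weighted path. These paths come from weighted barriers and are analytic at the boundary [23]. Target-following methods rest on this picture [12]. Its counterpart in SDP is the following.

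**Definition 1.1.** A continuously differentiable map $\Phi:S^n_{++}\times S^n_{++}\to S^n_{++}$ is a *target map* if

- (T1) $\Phi(X,S)=XS$ whenever $X$ and $S$ commute;
- (T2) for every pair (1), (2) with $\mathcal F^0\neq\emptyset$, the restriction of $\Phi$ is a diffeomorphism from $\mathcal F^0$ onto $S^n_{++}$.

Given a weight $W\succ0$ and perturbations $\Delta b\in R^m$, $\Delta C\in S^n$, the weighted central path of $\Phi$ is defined for $\mu>0$ by

$$A^i\bullet X=b_i+\mu\Delta b_i\quad(i=1,\dots,m),\qquad X\succ0, \tag{3}$$

$$\sum_{i=1}^m y_iA^i+S=C+\mu\Delta C,\qquad S\succ0, \tag{4}$$

$$\Phi(X,S)=\mu W. \tag{5}$$

Many symmetrizations of $XS$ have been used in (5), but to our knowledge no target map has been found for $n\ge2$. Monteiro and Pang [18] showed that the Alizadeh–Haeberly–Overton (AHO) map $(XS+SX)/2$ attains each positive definite weight exactly once. Its paths, however, miss every point where $XS+SX$ is not positive definite. The square-root and Cholesky symmetrizations were treated by Monteiro and Zanjácomo [19] for restricted sets of weights. The eigenvalue weights of Sturm and Zhang [24] do not determine a unique center. Chua [3] obtained a bijection between $\mathcal F^0$ and $S^n_{++}$, and later extended his approach to other cones [5]. His barriers are built from the flag of eigenspaces of $W$, which jumps at multiple eigenvalues, and his bijection is not a diffeomorphism (see Section 7).

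The behavior at $\mu=0$ has mostly been studied under strict complementarity, that is, when some optimal pair has $XS=0$ and $X+S\succ0$. In this case the central path [9], the AHO paths [16, 21] and Chua's paths [4] are analytic in $\mu$. The square-root and Cholesky paths are analytic in $\sqrt\mu$ [10, 15]. Trnovská [25], whose comparison of the symmetrizations is our starting point, proved analyticity in $\sqrt\mu$ for the two remaining maps of [19], with weights near multiples of $I$. Without strict complementarity, a special class of problems was analyzed in [6], and Basu and Mohammad-Nezhad [1] showed that the central path is analytic in some root of $\mu$. Recently Mohammad-Nezhad, Sampourmahani and Terlaky [17] proved that one root serves all feasible AHO paths with weights in a ball around $I$. As they point out, their theorem gives neither joint analyticity nor derivative bounds uniform in the weight.

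In this paper we construct two analytic target maps and establish two limitations that all target maps share. The first map is $\Phi_L(X,S)=W$, where

$$XSW^{-1}+W^{-1}SX=2I. \tag{6}$$

We prove that $\Phi_L$ is a rational target map (Theorem 3.1). Its paths belong to the family defined by (3), (4) and

$$XSP+PSX=2\mu Q,\qquad P,Q\in S^n_{++}. \tag{7}$$

The choice $(P,Q)=(W^{-1},I)$ gives the paths of $\Phi_L$, and $(P,Q)=(I,W)$ gives the AHO paths. Under the assumptions of Section 2.1, which do not include strict complementarity, the solution is analytic jointly in $(\mu^{1/q},P,Q)$ at $\mu=0$. The minimal $q$ is determined by the decay rates of the eigenvalues (Theorem 4.1).

The second map is $\Phi_B(X,S)=W$, where

$$S=\int_0^1\big((1-\theta)X+\theta W^{-1}\big)^{-2}\,d\theta . \tag{8}$$

It is generated by self-concordant barriers and has an analogue on every pointed hyperbolicity cone (Theorem 5.1). Finally, for $n\ge2$, no target map combines the barrier property of $\Phi_B$ with the boundary analyticity of $\Phi_L$, and no target map is scale invariant (Theorem 6.1).

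Several ingredients are known. For fixed $P$, equation (7) is the AHO equation of a problem rescaled as in [26]. The new point in (6) is that the scaling is tied to the weight, which makes the paths fill the interior. The scheme of normalizing the variables and applying the implicit function theorem follows [9, 15, 21, 25].

### 1.1. Notation

We put $A\bullet B=\operatorname{tr}(A^TB)$ and write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The eigenvalues of $X\in S^n$ are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$. For a symmetric matrix function, $X(\mu)=\Theta(f(\mu))$ means that $\gamma^{-1}f(\mu)I\preceq X(\mu)\preceq\gamma f(\mu)I$ for some $\gamma>0$ and all small $\mu>0$. Analytic means real analytic.

Let $\mathcal L=\{X\in S^n: A^i\bullet X=0,\ i=1,\dots,m\}$. If $(X^0,S^0)\in\mathcal F^0$, then $\mathcal F^0$ is an open convex subset of $(X^0+\mathcal L)\times(S^0+\mathcal L^\perp)$. This affine space has the same dimension as $S^n$.

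## 2. Preliminaries

### 2.1. Assumptions

Our statements about the system (3), (4), (7) use three assumptions.

**Assumption (A1).** The constraint matrices $A^i$ are linearly independent.

**Assumption (A2).** For $\mu=1$, conditions (3), (4) have a solution $(X^0,y^0,S^0)$.

**Assumption (A3).** Problems (1), (2) have a feasible triple $(X^*,y^*,S^*)$ with $X^*\bullet S^*=0$.

One can always satisfy (A2) by choosing $X^0,S^0\succ0$ and $y^0$ first and letting $\Delta b,\Delta C$ be their residuals. For feasible paths, where $\Delta b=0$ and $\Delta C=0$, (A2) says that $\mathcal F^0\neq\emptyset$, and (A3) then follows from strong duality.

For $\mu\in(0,1]$, the positive definite matrices

$$X^\flat(\mu)=(1-\mu)X^*+\mu X^0,\qquad S^\flat(\mu)=(1-\mu)S^*+\mu S^0 \tag{9}$$

satisfy (3), (4) with a suitable $y$.

### 2.2. Auxiliary lemmas

**Lemma 2.1.** *Let $X,S\succ0$ satisfy (7). Then $X\bullet S=\mu\operatorname{tr}(QP^{-1})$, and the eigenvalues of $XS/\mu$ lie between the extreme eigenvalues of $QP^{-1}$.*

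*Proof.* For the first claim, multiply (7) by $P^{-1}$ and take the trace. The eigenvalues of $SX$ are real. If $SXv=\lambda v$ with $v\ne0$, then (7) gives $\lambda\,v^TPv=\mu\,v^TQv$. □

The next lemma gives nonsingularity both in the interior and at the boundary. Its one-block case is due to Shida, Shindoh and Kojima [22]. The space $\mathcal U$ in the proof appears, for two blocks, in [15, 25].

**Lemma 2.2.** *Fix a partition of $\{1,\dots,n\}$ into consecutive blocks. Let $X,S\succ0$, and suppose that $M=XS$ is block lower triangular and that its diagonal blocks satisfy $M_{\alpha\alpha}+M_{\alpha\alpha}^T\succeq0$. Let $\Delta X,\Delta S\in S^n$ satisfy $\Delta X\bullet\Delta S=0$. If $\Delta M=\Delta X\,S+X\Delta S$ is block lower triangular with skew-symmetric diagonal blocks, then $\Delta X=\Delta S=0$.*

*Proof.* Let $\mathcal U$ be the space of block upper triangular matrices with symmetric diagonal blocks. Then $\dim\mathcal U=\dim S^n$, and $\operatorname{tr}U^2\ge0$ for $U\in\mathcal U$. If $U\in\mathcal U$ and $\Omega=XU$ is skew-symmetric, then

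$$0\le \operatorname{tr}U^2=-\|X^{-1/2}\Omega X^{-1/2}\|_F^2,$$

so $U=0$. Hence $U\mapsto XU+U^TX$ is a bijection from $\mathcal U$ onto $S^n$. Write $\Delta X=XU+U^TX$ with $U\in\mathcal U$.

The block structures give $U\bullet\Delta M=0$. Also $\operatorname{tr}(U^TX\Delta S)=\frac12\Delta X\bullet\Delta S=0$. Since $U^T$ and $M$ are block lower triangular, we obtain

$$0=\operatorname{tr}(U^T\Delta X\,S)=\operatorname{tr}(U^TXUS)+\operatorname{tr}(U^TU^TM)=\|X^{1/2}US^{1/2}\|_F^2+\sum_\alpha\operatorname{tr}(U_{\alpha\alpha}^2M_{\alpha\alpha}).$$

All terms on the right are nonnegative. Thus $U=0$ and $\Delta X=0$. Now $\Delta M=X\Delta S$, and

$$\|X^{1/2}\Delta S\,X^{1/2}\|_F^2=\operatorname{tr}\big((\Delta M)^2\big)=-\sum_\alpha\|\Delta M_{\alpha\alpha}\|_F^2\le0 .$$

Therefore $\Delta S=0$. □

**Lemma 2.3.** *Let $X,S,P\succ0$ and $XSP+PSX\succ0$. If $\Delta X,\Delta S\in S^n$ are orthogonal and $(\Delta X\,S+X\Delta S)P$ is skew-symmetric, then $\Delta X=\Delta S=0$.*

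*Proof.* Apply Lemma 2.2, with one block, to $P^{-1/2}XP^{-1/2}$, $P^{1/2}SP^{1/2}$ and the increments scaled in the same way. □

## 3. A rational target map

Recall Lyapunov's theorem. If all eigenvalues of $B\in R^{n\times n}$ have positive real part, then $BP+PB^T=2I$ has the unique solution

$$P=2\int_0^\infty e^{-\tau B}e^{-\tau B^T}d\tau\succ0 .$$

By Cramer's rule, $P$ is a rational function of $B$ with no poles on this set of matrices. For $X,S\succ0$ the eigenvalues of $XS$ are positive. Hence (6) defines a rational, analytic map $\Phi_L:S^n_{++}\times S^n_{++}\to S^n_{++}$.

**Theorem 3.1.** *The map $\Phi_L$ is a target map. Moreover, if $W=\Phi_L(X,S)$, then $\operatorname{tr}W=X\bullet S$ and the eigenvalues of $XS$ lie in $[\lambda_n(W),\lambda_1(W)]$.*

*Proof.* The last sentence follows from Lemma 2.1. If $X$ and $S$ commute, then $W=XS$ solves (6), which proves (T1).

For (T2), fix $(X^0,S^0)\in\mathcal F^0$. Suppose that the derivative of $\Phi_L$ at $(X,S)\in\mathcal F^0$ vanishes on $(\Delta X,\Delta S)\in\mathcal L\times\mathcal L^\perp$. Differentiating (6) shows that $(\Delta X\,S+X\Delta S)W^{-1}$ is skew-symmetric. By Lemma 2.3 both increments vanish. The dimensions agree, so $\Phi_L|_{\mathcal F^0}$ is a local diffeomorphism.

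Next let $W=\Phi_L(X,S)$ range over a compact subset of $S^n_{++}$. From $(X-X^0)\bullet(S-S^0)=0$ we get

$$X\bullet S^0+X^0\bullet S=\operatorname{tr}W+X^0\bullet S^0,$$

so $X$ and $S$ are bounded. The eigenvalue bound gives $X\succeq\lambda_n(W)S^{-1}$ and $S\succeq\lambda_n(W)X^{-1}$. Thus $(X,S)$ stays in a compact subset of $\mathcal F^0$, and $\Phi_L|_{\mathcal F^0}$ is proper.

A proper local diffeomorphism between connected manifolds is a covering. Since $\mathcal F^0$ is connected and $S^n_{++}$ is simply connected, this covering is a diffeomorphism. □

**Corollary 3.1.** *Assume (A1)–(A3). For all $\mu\in(0,1]$ and $P,Q\succ0$, the system (3), (4), (7) has a unique solution $z(\mu;P,Q)=(X,y,S)(\mu;P,Q)$. It is analytic in $(\mu,P,Q)$.*

*Proof.* By (9), the perturbed problems are strictly feasible. The substitution $X'=Q^{-1/2}XQ^{-1/2}$, $S'=Q^{1/2}SQ^{1/2}$ gives another strictly feasible primal-dual pair and turns (7) into $\Phi_L(X',S')=\mu Q^{1/2}P^{-1}Q^{1/2}$. Theorem 3.1 and (A1) give existence and uniqueness. The Jacobian of the system with respect to $(X,y,S)$ is nonsingular by Lemma 2.3 and (A1), so the analytic implicit function theorem applies. □

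**Example 3.1.** For $n=2$ and $B=XS$, solving (6) gives

$$\Phi_L(X,S)=\frac{\operatorname{tr}B}{2\det B+\|B\|_F^2}\,\big((\det B)I+B^TB\big).$$

## 4. Analyticity of the paths at the boundary point

This section is devoted to the following theorem.

**Theorem 4.1.** *Assume (A1)–(A3). There are rational numbers $0\le a_1\le\dots\le a_n\le1$ such that $\lambda_i(X(\mu;P,Q))=\Theta(\mu^{a_i})$ for every $i$ and all fixed $P,Q\succ0$. Let $q$ be their least common denominator.*

*(a) The map $(t,P,Q)\mapsto z(t^q;P,Q)$ extends analytically to an open neighborhood of $\{0\}\times S^n_{++}\times S^n_{++}$.*

*(b) For any fixed $P,Q$ and any positive integer $r$, the path $t\mapsto z(t^r;P,Q)$ extends analytically to $t=0$ if and only if $q$ divides $r$.*

*(c) We have $q=1$ if and only if (1), (2) have a strictly complementary solution.*

*(d) If $q=1$, the limits $z(0;W^{-1},I)$, $W\succ0$, of the paths of $\Phi_L$ are exactly the strictly complementary solutions.*

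Taking $P=I$ shows that the common ramification exponent of [17] equals $q$, whatever the radius of the ball of weights. It also shows that each derivative of the reparametrized AHO paths is bounded near $t=0$, uniformly on compact sets of weights.

### 4.1. Asymptotic behavior

**Lemma 4.1.** *Fix a triple as in (A3) and $\kappa\ge1$. There is $\gamma>0$ with the following property. Let $0<\mu_2\le\mu_1\le\frac12$. For $j=1,2$, let $(X_j,S_j)$ satisfy (3), (4) at $\mu_j$, with the eigenvalues of $X_jS_j$ in $[\mu_j/\kappa,\kappa\mu_j]$. Then*

$$X_1,S_1\preceq\gamma I,\qquad X_1\bullet S^*+X^*\bullet S_1\le\gamma\mu_1,\qquad X_2\preceq\gamma X_1 .$$

*Proof.* Put $\tau=\mu_2/\mu_1$. The pair $(X',S')=\tau(X_1,S_1)+(1-\tau)(X^*,S^*)$ satisfies (3), (4) at $\mu_2$. Hence $(X_2-X')\bullet(S_2-S')=0$, that is,

$$\begin{aligned}&\tau(X_2\bullet S_1+X_1\bullet S_2)+(1-\tau)(X_2\bullet S^*+X^*\bullet S_2)\\&\qquad=X_2\bullet S_2+\tau^2X_1\bullet S_1+\tau(1-\tau)(X_1\bullet S^*+X^*\bullet S_1).\end{aligned}\tag{10}$$

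This identity uses only (3), (4), and all its terms are nonnegative.

First apply it with $(X^0,S^0)$ and $(X_1,S_1)$ in place of $(X_1,S_1)$ and $(X_2,S_2)$, so that $\tau=\mu_1$. The right side is then at most $\gamma'\mu_1$ for a constant $\gamma'$. Therefore

$$X_1\bullet S^0+X^0\bullet S_1\le\gamma',\qquad X_1\bullet S^*+X^*\bullet S_1\le2\gamma'\mu_1 .$$

This proves the first two claims. Now (10) itself yields $X_2\bullet S_1\le(2n\kappa+2\gamma')\mu_1$. Since $S_1\succeq(\mu_1/\kappa)X_1^{-1}$, the trace of $X_1^{-1}X_2$ is bounded by a constant. This proves the third claim. □

Let $X_c(\mu),S_c(\mu)$ denote the path with $P=Q=I$. By Lemma 2.1 it satisfies $X_cS_c=\mu I$, so Lemma 4.1 gives $(\mu/\gamma)I\preceq X_c\preceq\gamma I$ for $\mu\le\frac12$.

This path is semialgebraic. We use two standard facts about a semialgebraic function of $\mu\downarrow0$ [2]. If it is bounded, it has a limit. If it is positive, it is asymptotic to $c\mu^a$ with $c>0$ and $a$ rational. Thus every $v\neq0$ has a rational exponent $a(v)\in[0,1]$ such that $\mu^{-a(v)}v^TX_c(\mu)v$ has a positive limit.

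The sets

$$E_a=\{v\in R^n: v^TX_c(\mu)v=O(\mu^a)\}=\{v\ne0:a(v)\ge a\}\cup\{0\}$$

are subspaces, and they decrease as $a$ increases. Choose an orthonormal basis $e_1,\dots,e_n$ adapted to this chain. Then the numbers $a_i=a(e_i)$ can be taken nondecreasing, with $E_a=\operatorname{span}\{e_i:a_i\ge a\}$. After an orthogonal transformation of the data and the weights, this is the standard basis.

Let $q$ be the least common denominator of the $a_i$, and put $k_i=qa_i$. For real $\rho\ne0$ define

$$\mu=\rho^{2q},\qquad D=D(\rho)=\operatorname{diag}(\rho^{k_1},\dots,\rho^{k_n}),\qquad \tilde X=D^{-1}XD^{-1},\qquad \tilde S=\mu^{-1}DSD. \tag{11}$$

From now on, the blocks are the groups of indices with equal $k_i$.

**Proposition 4.1.** *Along every path $z(\,\cdot\,;P,Q)$ we have $\tilde X=\Theta(1)$ and $\tilde S=\Theta(1)$ as $\rho\downarrow0$.*

*Proof.* The matrix $\tilde X_c(\rho)$ is positive definite with bounded diagonal. It is therefore bounded, and it has a limit $Y\succeq0$. Lemma 4.1, applied at the parameters $\rho$ and $\rho/2$, gives

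$$D(\tfrac12)\tilde X_c(\rho/2)D(\tfrac12)\preceq\gamma\tilde X_c(\rho).$$

In the limit, $D(\frac12)YD(\frac12)\preceq\gamma Y$. Hence $\ker Y$ is invariant under $D(\frac12)$.

If $\ker Y\neq\{0\}$, it therefore contains an eigenvector $v$ of $D(\frac12)$. Such a vector is supported in one block, say the block with exponent $a$. By the choice of the basis, $a(v)=a$. Then $v^TYv=\lim\mu^{-a}v^TX_c(\mu)v>0$, a contradiction. So $Y\succ0$.

For general $P,Q$, Lemma 2.1 allows us to apply Lemma 4.1 with $\mu_1=\mu_2$, in both orders. This gives $\gamma^{-1}X_c\preceq X\preceq\gamma X_c$, so $\tilde X=\Theta(1)$. Finally, $\tilde X\tilde S$ is similar to $XS/\mu$, and Lemma 2.1 gives $\tilde S=\Theta(1)$. □

In particular, $\lambda_i(X(\mu;P,Q))=\Theta(\mu^{a_i})$, which is the first assertion of Theorem 4.1.

### 4.2. Feasibility conditions

**Proposition 4.2.** *There are orthogonal projectors $\Pi(\rho)$ on $S^n$ and matrices $Z(\rho)\in S^n$, both analytic near $\rho=0$, with the following property. For $\rho\ne0$, the linear equations in (3), (4) hold for some $y$ if and only if*

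$$(\mathrm{Id}-\Pi(\rho))\tilde X+\Pi(\rho)\tilde S=Z(\rho). \tag{12}$$

*Proof.* For $\rho\ne0$, let $\Pi(\rho)$ be the orthogonal projector onto $D^{-1}\mathcal LD^{-1}$. The orthogonal complement of this space is $D\mathcal L^\perp D$. The linear equations say that $X-X^\flat\in\mathcal L$ and $S-S^\flat\in\mathcal L^\perp$. They are thus equivalent to (12) with

$$Z=(\mathrm{Id}-\Pi)\tilde X^\flat+\Pi\tilde S^\flat,$$

where $X^\flat,S^\flat$ are normalized as in (11).

Both $\Pi$ and $Z$ are rational in $\rho$. Orthogonal projectors are bounded. The matrix $Z(\rho)$ is bounded as $\rho\downarrow0$, because (12) holds along the path of Proposition 4.1. So neither function has a pole at $0$. By continuity, $\Pi(0)$ is an orthogonal projector. □

### 4.3. Nonsingularity of the Fréchet derivative

Write $P=GG^T$, where $G$ is upper triangular with positive diagonal. This factor is analytic in $P$. Put

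$$\hat Q=G^{-1}QG^{-T},\qquad \tilde G=D^{-1}GD,\qquad M=\tilde G^{-1}\tilde X\tilde S\tilde G .$$

The matrix $\tilde G$ is upper triangular, with entries $\rho^{k_j-k_i}G_{ij}$ for $i\le j$, and $\det\tilde G=\det G$. Hence $\tilde G$ and $\tilde G^{-1}$ are analytic at $\rho=0$.

For $\rho\neq0$ we have $DMD^{-1}=\mu^{-1}G^{-1}XSG$. So (7) is equivalent to $DMD^{-1}+(DMD^{-1})^T=2\hat Q$. Multiplying the entry $(i,j)$ by $\rho^{k_j-k_i}$, we obtain the equivalent system

$$M_{ij}+\rho^{2(k_j-k_i)}M_{ji}=2\rho^{k_j-k_i}\hat Q_{ij},\qquad i\le j. \tag{13}$$

Together, (12) and (13) form a square system in $(\tilde X,\tilde S)$. It is analytic in $(\tilde X,\tilde S,\rho,P,Q)$, including at $\rho=0$.

**Proposition 4.3.** *At any solution of (12), (13) with $\rho=0$ and $\tilde X,\tilde S\succ0$, the derivative of the system with respect to $(\tilde X,\tilde S)$ is nonsingular.*

*Proof.* Let $(\Delta\tilde X,\Delta\tilde S)$ lie in the kernel. By (12), $\Delta\tilde X$ is in the range of $\Pi(0)$ and $\Delta\tilde S$ is in its kernel. Thus $\Delta\tilde X\bullet\Delta\tilde S=0$.

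Put $\hat X=\tilde G^{-1}\tilde X\tilde G^{-T}$ and $\hat S=\tilde G^T\tilde S\tilde G$, and transform the increments in the same way. Then $M=\hat X\hat S$ and $\Delta\hat X\bullet\Delta\hat S=0$.

At $\rho=0$, (13) says that $M$ is block lower triangular and $M_{\alpha\alpha}+M_{\alpha\alpha}^T=2\hat Q_{\alpha\alpha}\succ0$. Its linearization says that $\Delta\hat X\,\hat S+\hat X\Delta\hat S$ is block lower triangular with skew-symmetric diagonal blocks. By Lemma 2.2 both increments vanish. □

### 4.4. Proof of Theorem 4.1

(a) Fix $P_0,Q_0\succ0$. By Proposition 4.1, the normalized path has a positive definite accumulation point as $\rho\downarrow0$. This point solves (12), (13) at $\rho=0$. By Proposition 4.3 and the analytic implicit function theorem, the system has an analytic positive definite solution $(\tilde X,\tilde S)(\rho,P,Q)$ for $|\rho|<\varepsilon<1$ and $(P,Q)$ in a ball around $(P_0,Q_0)$. Define

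$$X_{ij}=\rho^{k_i+k_j}\tilde X_{ij},\qquad S_{ij}=\rho^{2q-k_i-k_j}\tilde S_{ij}.$$

These functions are analytic, because $0\le k_i\le q$.

For $\rho\ne0$ of either sign, the matrices $X$ and $S$ are positive definite and solve (3), (4), (7) with $\mu=\rho^{2q}$. By Corollary 3.1 they are the components of $z(\rho^{2q};P,Q)$. They are therefore even in $\rho$, and hence analytic in $(t,P,Q)$ with $t=\rho^2$. By (A1), $y$ is an affine function of $(S,\mu)$, so it is analytic too. The local extensions agree for $t>0$, so they fit together.

(b) Sufficiency follows from (a). Conversely, let $X(t^r;P,Q)$ be analytic at $t=0$. The $j$-th elementary symmetric function of its eigenvalues is a polynomial in its entries, so it is analytic. It is also $\Theta(t^{r(a_1+\dots+a_j)})$. Hence $r(a_1+\dots+a_j)$ is an integer for every $j$, and $q$ divides $r$.

(c) If $q=1$, each $a_i$ is $0$ or $1$. By Proposition 4.1, along any path

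$$X+S\succeq c\,(D^2+\mu D^{-2})\succeq cI$$

for some $c>0$ and all small $\mu$. The limit is feasible, and it has zero duality gap by Lemma 2.1. So it is strictly complementary.

Conversely, use a strictly complementary triple in Lemma 4.1. Together with Proposition 4.1, this gives

$$\sum_{i=1}^n\big(\mu^{a_i}S^*_{ii}+\mu^{1-a_i}X^*_{ii}\big)=O(\mu).$$

All terms are nonnegative and $X^*_{ii}+S^*_{ii}>0$. Hence each $a_i$ is $0$ or $1$.

(d) We have just seen that all limits are strictly complementary. Conversely, let $(X^*,y^*,S^*)$ be any strictly complementary solution, and form the segment (9). Then

$$B(\mu):=\mu^{-1}X^\flat(\mu)S^\flat(\mu)\longrightarrow B_0:=X^*S^0+X^0S^*\qquad(\mu\downarrow0).$$

Split $R^n$ into the ranges of $X^*$ and $S^*$. In this splitting $B_0$ is block upper triangular, and each diagonal block is a product of two positive definite matrices. So $B_0$ has positive eigenvalues.

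By Lyapunov's theorem, the solution $P(\mu)$ of $B(\mu)P+PB(\mu)^T=2I$ tends to some $P_0\succ0$. By uniqueness, $X^\flat(\mu)$ and $S^\flat(\mu)$ are the components of $z(\mu;P(\mu),I)$. The joint continuity from (a) now gives $z(0;P_0,I)=(X^*,y^*,S^*)$. □

## 5. A target map generated by barriers

The second construction does not depend on matrix structure, so we present it for hyperbolic programming [8].

Let $h$ be a homogeneous polynomial of degree $d$ on a Euclidean space $E$, hyperbolic with respect to $e$. This means that $h(e)>0$ and that $\tau\mapsto h(\tau e-x)$ has only real roots for every $x$. The hyperbolicity cone $K$ consists of those $x$ for which all these roots are positive. By Gårding's theorem (see [8]), $K$ is an open convex cone, and $h$ is hyperbolic with respect to each point of $K$, with the same cone.

We assume that $K$ is pointed, meaning that its closure $\overline K$ contains no line. We write $K^*$ for the interior of the dual cone. Put

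$$F=-\log h,\qquad \varphi_u(x)=-F'(x)[u],\qquad\varphi=\varphi_e .$$

For $p\in K$ let $\lambda(p)=\max\{\lambda:e-\lambda p\in\overline K\}>0$, and define

$$f_p(x)=\int_0^\infty\big(\varphi(x+\tau p)-\varphi(e+\tau p)\big)\,d\tau,\qquad x\in K. \tag{14}$$

The function $\varphi$ is homogeneous of degree $-1$. Hence the integrand and its derivatives in $x$ are $O(\tau^{-2})$ locally uniformly, and we may differentiate under the integral sign.

**Theorem 5.1.** *Let $K$ be a pointed hyperbolicity cone.*

*(a) For each $p\in K$, the function $\frac{9}{4\lambda(p)}f_p$ is a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\frac{9\varphi(p)}{4\lambda(p)}$. Also $f_{e/\mu}=\mu(F-F(e))$ for $\mu>0$.*

*(b) For each $(x,s)\in K\times K^*$ there is exactly one $p=p(x,s)\in K$ with $s=-\nabla f_p(x)$. It is analytic in $(x,s)$, and $\varphi(p)=\langle x,s\rangle$.*

*(c) For each subspace $\mathcal L\subseteq E$ and each $(x^0,s^0)\in K\times K^*$, the map $p(\cdot,\cdot)$ is an analytic diffeomorphism from $\big((x^0+\mathcal L)\cap K\big)\times\big((s^0+\mathcal L^\perp)\cap K^*\big)$ onto $K$.*

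We first bound the derivatives of $\varphi_u$. Its convexity is due to Güler [8], and related third-derivative estimates for matrix functions appear in [7]. For $x\in K$ and $v\in E$, put $|v|_x=\inf\{r>0:rx\pm v\in K\}$.

**Lemma 5.1.** *For $x\in K$, $u\in\overline K$ and $v\in E$,*

$$\varphi_u''(x)[v,v]\ge0,\qquad|\varphi_u'''(x)[v,v,v]|\le3|v|_x\,\varphi_u''(x)[v,v],\qquad|v|_x^2\le F''(x)[v,v].$$

*Proof.* By the Helton–Vinnikov theorem [11, 14], a ternary form of degree $d$ that is hyperbolic with respect to $(1,0,0)$ and equals $1$ there can be written as $\det(\alpha I+\beta U+\delta V)$ with $U,V\in S^d$. Apply this to $h(\alpha x+\beta u+\delta v)/h(x)$.

Then $\alpha x+\beta u+\delta v\in K$ if and only if $\alpha I+\beta U+\delta V\succ0$. Hence $U\succeq0$ and $|v|_x=\|V\|_2$. Moreover $F''(x)[v,v]=\operatorname{tr}V^2$ and $\varphi_u(x+\delta v)=\operatorname{tr}\big(U(I+\delta V)^{-1}\big)$. The second and third derivatives of the last expression at $\delta=0$ are $2\operatorname{tr}(UV^2)$ and $-6\operatorname{tr}(UV^3)$. The claims follow, since $\pm V^3\preceq\|V\|_2V^2$. □

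*Proof of Theorem 5.1.* (a) Write $\lambda=\lambda(p)$. Since $\varphi=\lambda\varphi_p+\varphi_{e-\lambda p}$, Lemma 5.1 gives $\varphi''\succeq\lambda\varphi_p''$. Consequently

$$f_p''(x)\succeq-\lambda\int_0^\infty\frac{d}{d\tau}F''(x+\tau p)\,d\tau=\lambda F''(x). \tag{15}$$

Here $F''(x)\succ0$, because pointedness gives $|v|_x>0$ for $v\ne0$. By (15), $f_p-\lambda F$ is convex, so it is bounded below by an affine function. Thus $f_p\to\infty$ at the boundary of $K$.

We have $|v|_{x+\tau p}\le|v|_x$ for $\tau\ge0$. Lemma 5.1 and (15) therefore give

$$|f_p'''(x)[v,v,v]|\le3|v|_x\,f_p''(x)[v,v]\le3\lambda^{-1/2}\big(f_p''(x)[v,v]\big)^{3/2}.$$

This is the self-concordance inequality for $\frac9{4\lambda}f_p$.

By Euler's identity, $-\langle\nabla\varphi(x+\tau p),x\rangle=\frac d{d\tau}\big(\tau\varphi(x+\tau p)\big)$. Integration yields

$$-\langle\nabla f_p(x),x\rangle=\varphi(p). \tag{16}$$

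Hence $f_p(\alpha x)=f_p(x)-\varphi(p)\log\alpha$, which gives the stated parameter. The formula for $f_{e/\mu}$ follows from $\varphi(x+\tau e/\mu)=-\mu\frac d{d\tau}F(x+\tau e/\mu)$.

(b) Substituting $\tau=\theta/(1-\theta)$ and using homogeneity, we find

$$\nabla f_p(x)=\int_0^1\nabla\varphi\big((1-\theta)x+\theta p\big)\,d\theta . \tag{17}$$

The right side is analytic in $(x,p)$ and *symmetric* in $x$ and $p$. Thus $\nabla f_p(x)=\nabla f_x(p)$.

The negative gradient of a logarithmically homogeneous self-concordant barrier of a pointed cone is a diffeomorphism from $K$ onto $K^*$ [20, Section 2.4]. By (a), this applies to $p\mapsto-\nabla f_x(p)$. So $p(x,s)$ exists and is unique, and it is analytic by the implicit function theorem. The last claim is (16).

(c) A pair $(x,s)$ in the given set satisfies $p(x,s)=p$ exactly when $x$ minimizes $\langle s^0,x\rangle+f_p(x)$ on $(x^0+\mathcal L)\cap K$ and $s=-\nabla f_p(x)$. This objective is strictly convex and tends to infinity at the boundary of $K$. Since $-s^0/2$ is a value of $\nabla f_p$, the objective is at least $\frac12\langle s^0,x\rangle$ plus a constant, so it is coercive. Hence the minimizer exists and is unique. It is analytic in $p$ by (15), (17) and the implicit function theorem. □

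**Corollary 5.1.** *Equation (8) defines an analytic target map $\Phi_B$ with $\operatorname{tr}\Phi_B(X,S)=X\bullet S$. If $\mathcal F^0\neq\emptyset$, the primal center with weight $W$ minimizes*

$$C\bullet X-\operatorname{tr}\big(W\log(W^{1/2}XW^{1/2})\big)$$

*over the interior feasible points of (1). After multiplication by $9/(4\lambda_n(W))$, the barrier term is a self-concordant barrier with parameter $9\operatorname{tr}W/(4\lambda_n(W))$.*

*Proof.* Take $h=\det$, $e=I$ and $p=W^{-1}$. Then $\varphi(X)=\operatorname{tr}X^{-1}$ and $\lambda(p)=\lambda_n(W)$, and (17) turns $S=-\nabla f_p(X)$ into (8). Since

$$\operatorname{tr}(X+\tau W^{-1})^{-1}=\operatorname{tr}\big(W(W^{1/2}XW^{1/2}+\tau I)^{-1}\big),$$

the integral (14) equals the stated barrier up to a constant. If $X$ and $W$ commute, the integral in (8) equals $X^{-1}W$, which gives (T1). Property (T2) is Theorem 5.1(c). □

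## 6. Two obstructions

Let $\Phi$ be a target map. Apply (T2) to a problem whose constraints determine $X$. This shows that $S\mapsto\Phi(X,S)$ is a diffeomorphism of $S^n_{++}$ for each $X$. Its inverse $S=\Sigma(X,W)$ is continuously differentiable in both arguments.

We say that $\Phi$ is *of barrier type* if, for each $W$, there is a function $f_W$ with $\Sigma(\cdot,W)=-\nabla f_W$.

For invertible $G$, put $G\cdot(X,S)=(GXG^T,G^{-T}SG^{-1})$. We say that $\Phi$ is *scale invariant* if, for every $G$, pairs with equal weights are mapped to pairs with equal weights. This is a weak requirement, since it does not prescribe how the weight itself changes.

**Theorem 6.1.** *Let $n\ge2$, and let $\Phi$ be a target map.*

*(a) Suppose that $\Phi$ is of barrier type. Consider the strictly feasible, strictly complementary problem*

$$\text{minimize } X_{22}+\dots+X_{nn}\quad\text{subject to}\quad X_{11}=1,\quad X\succeq0 .$$

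*Let $X(\mu,W)$ be its feasible weighted center with $\Phi=\mu W$, and let $H_0=e_1e_2^T+e_2e_1^T$. Then*

$$\frac{d}{d\epsilon}X_{12}(\mu,I+\epsilon H_0)\Big|_{\epsilon=0}=\frac{\mu\log(1/\mu)}{1-\mu},\qquad0<\mu<1. \tag{18}$$

*Consequently $\Phi$ is not semialgebraic, and for no positive integer $r$ does $(t,W)\mapsto X(t^r,W)$ extend analytically to $(0,I)$.*

*(b) The map $\Phi$ is not scale invariant.*

*Proof.* (a) Normalize $f_W(I)=0$ and fix $\mu>0$. For $H\in S^n$ put

$$g_H(X)=\frac d{d\epsilon}f_{\mu I+\epsilon H}(X)\Big|_{\epsilon=0}+\operatorname{tr}(H\log X).$$

Differences of values of $f_W$ are line integrals of $-\Sigma(\cdot,W)$. Differentiating these integrals in $W$ shows that $g_H$ is well defined, linear in $H$ and continuously differentiable in $X$, with

$$\nabla g_H(X)=-\partial_W\Sigma(X,\mu I)[H]+\log'(X)[H].$$

Here $\log'(X)$ is the Fréchet derivative of the matrix logarithm. We claim that $g_H\equiv0$.

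Suppose first that $X$ commutes with $H$. By (T1), $\Sigma(X,\mu I+\epsilon H)=X^{-1}(\mu I+\epsilon H)$, so $\nabla g_H(X)=0$. The whole segment from $I$ to $X$ commutes with $H$, so $g_H(X)=0$ as well.

For skew-symmetric $\Omega$, conjugating both $X$ and $H$ by $e^{\epsilon\Omega}$ gives a commuting pair again. Differentiating at $\epsilon=0$, and using $\nabla g_H(X)=0$, we obtain $g_{\Omega H-H\Omega}(X)=0$.

Now fix $X$ and work in its eigenbasis. We have shown that $g_H(X)=0$ for diagonal $H$. If $H$ is diagonal with distinct entries, then $\Omega H-H\Omega$ runs through all symmetric matrices with zero diagonal. The claim follows by linearity. Therefore

$$\partial_W\Sigma(X,\mu I)[H]=\log'(X)[H]\qquad\text{for all } X\succ0,\ H\in S^n. \tag{19}$$

In the given problem, (T1) shows that the center with weight $\mu I$ is $X=\operatorname{diag}(1,\mu,\dots,\mu)$, $S=\mu X^{-1}$. Differentiate $S=\Sigma(X,\mu I+\epsilon\mu H_0)$ at $\epsilon=0$. By (19) and the identity $\Sigma(X,\mu I)=\mu X^{-1}$,

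$$\dot S=-\mu X^{-1}\dot XX^{-1}+\mu\log'(X)[H_0].$$

Dual feasibility forces $S_{12}=0$. The $(1,2)$ entry of this equation therefore reads

$$0=-\dot X_{12}+\mu\,\frac{\log1-\log\mu}{1-\mu},$$

which is (18). The right side of (18) is not semialgebraic, and it is not analytic at $0$ in any root of $\mu$. Both consequences follow.

(b) Suppose that $\Phi$ is scale invariant, and put $T_G(W)=\Phi(G\cdot(I,W))$. Since $\Phi(I,W)=W$, invariance gives $\Phi(G\cdot(X,S))=T_G(\Phi(X,S))$. Hence $T_{GG'}=T_G\circ T_{G'}$. By (T1), $T_G(I)=I$. So the derivatives $\sigma_G=T_G'(I)$ form a linear representation of $GL_n(R)$ on $S^n$. Property (T1) also gives two rules:

- $\sigma_RH=RHR^T$ if $R$ is orthogonal;
- $\sigma_GH=H$ if $G\succ0$ commutes with $H$.

Let $G=\operatorname{diag}(g,g^{-1},1,\dots,1)$ with $g>0$. Then $\sigma_G$ commutes with $\sigma_J$ for every diagonal sign matrix $J$. The matrices $H$ with $JHJ=J_{11}J_{22}H$ for all such $J$ are the multiples of $H_0$. Thus $\sigma_GH_0=\chi(g)H_0$, where $\chi(g)=\chi(\sqrt g)^2>0$. Conjugating by the transposition of the first two coordinates gives $\chi(g)=\chi(g^{-1})=\chi(g)^{-1}$. So $\chi(g)=1$.

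Since $\sigma_G$ also fixes diagonal matrices, it is the identity on the space $\mathcal V$ of symmetric matrices supported in the leading $2\times2$ block. Embed $SL_2(R)$ in $GL_n(R)$ through this block. Its rotations preserve $\mathcal V$. By conjugation, $\sigma_G$ is the identity on $\mathcal V$ for every positive definite $G\in SL_2(R)$.

Take two such matrices $G_1,G_2$ that do not commute, and form the polar decomposition $G_1G_2=RG_3$ in $SL_2(R)$. The product is not symmetric, so the rotation $R$ is not $\pm I$. Since $R=G_1G_2G_3^{-1}$, the map $\sigma_R$ is the identity on $\mathcal V$. This contradicts $\sigma_RH=RHR^T$. □

## 7. Conclusion

As in linear programming, the weights provide global analytic coordinates on the interior of every strictly feasible SDP. Two further features of the linear case can each be kept. The map $\Phi_L$ is rational, and its paths are jointly analytic at the boundary in the root of $\mu$ that the central path itself requires. The map $\Phi_B$ is generated by self-concordant barriers whose parameter is $9/4$ times the value $\sum_i w_i/\min_i w_i$ familiar from linear programming.

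By Theorem 6.1(a), these features cannot be combined when $n\ge2$. Chua's construction [3, 4] has barriers and, under strict complementarity, analytic paths for each fixed weight. It is not covered by the theorem because it is not smooth in the weight. Indeed, his barriers are attached to flags of subspaces, and changes of basis map flags to flags. His bijection is therefore scale invariant, and Theorem 6.1(b) shows that it cannot be a target map in the sense of Definition 1.1.

Example 3.1 shows that in general $\Phi_L(X,S)\neq\Phi_L(S,X)$. We do not know whether a target map that is symmetric in $X$ and $S$ exists for all $n$.
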